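\documentclass[amsmath,amssymb,pre,final]{revtex4}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof that Info-p optimally balances exploration and exploitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A player who seeks only information may still collect rewards at the best possible rate. The
example proposed by Reddy, Celani and Vergassola is Info-p, the bandit strategy that plays the arm
expected to reveal the most about the largest probability of success. They argued from an
asymptotic expansion of the entropy that Info-p attains the Lai-Robbins bound. Here, we give a
short and complete proof for the exact strategy, with any number of Bernoulli arms and arbitrary
probabilities of success. The entropy is never evaluated. Two elementary variance bounds give one
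inequality that holds at every decision, and optimality follows by counting how often an inferior
arm can satisfy it.
\end{abstract}

\maketitle

\section{Introduction}

Infomax replaces a goal that is hard to optimize by the acquisition of information. The principle
has been used to train neural networks \cite{Linsker} and to guide olfactory searches
\cite{Infotaxis}. The multi-armed bandit provides a sharp test, because the smallest achievable
loss of reward is known \cite{LR}.

Reddy, Celani and Vergassola \cite{RCV} introduced Info-p, which greedily reduces the entropy of
the largest probability of success among the arms. The same criterion is used in Bayesian
optimization under the name of max-value entropy search \cite{WJ}. The main result of
Ref.~\cite{RCV} is that Info-p is asymptotically optimal. Its derivation is heuristic: the entropy
is approximated along typical histories, and the approximation is then differentiated.
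Barbier-Chebbah and co-workers later designed strategies around explicit approximations of the
entropy \cite{AIM0}, and proved optimality for one of them with Gaussian rewards \cite{AIM}. We
know of no earlier complete proof for Info-p itself.

How much does one need to know about the entropy? An inferior arm should be played a logarithmic
number of times, so constant factors in the gains of information are harmless. Crude bounds ought
to suffice, provided that they hold after every history.

Here, we derive two such bounds, each in a few lines, and deduce optimality from them. Two ideas
are borrowed. The passage from information to the variance of a conditional mean follows Russo and
Van Roy \cite{RVR}. The comparison of an inferior arm with the best one across a fixed threshold
follows the analysis of Thompson sampling by Agrawal and Goyal \cite{AG}. We first recall the
model and the standard facts that will be used.

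\section{Bernoulli bandits in brief}

There are $K\ge2$ arms, with unknown probabilities of success $p_1,\dots,p_K\in[0,1]$, labeled so
that $p_1=\max_jp_j$. Arm $i$ is \emph{inferior} if $p_i<p_1$. We draw in advance an infinite
sequence of independent outcomes for each arm, and the $k$th play of the arm reveals its $k$th
outcome. The number of plays of arm $i$ in the first $n$ rounds is $n_i(n)$. An overline denotes
the average over realizations, so the regret is $R=\sum_i(p_1-p_i)\,\overline{n_i(n)}$.

Let $D(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$. The Lai-Robbins bound (see \cite{LR} or
Chap.~16 of \cite{LS}) concerns strategies with $R=o(n^\alpha)$ for every $\alpha>0$ and every
Bernoulli bandit. It states that each inferior arm then satisfies
\begin{equation}
\liminf_{n\to\infty}\frac{\overline{n_i(n)}}{\ln n}\ge\frac1{D(p_i,p_1)}\,,
\label{eq:LR}
\end{equation}
where the right-hand side is zero if $p_1=1$. To prove that a strategy is asymptotically optimal,
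one needs the matching upper bound.

We use three textbook facts. The Pinsker and $\chi^2$ inequalities \cite{vEH} read
\begin{equation}
2(a-b)^2\le D(a,b)\le\frac{(a-b)^2}{b(1-b)}\,.
\label{eq:pinsker}
\end{equation}
By Hoeffding's inequality \cite{Hoeffding}, the mean of the first $k$ outcomes of arm $j$ exceeds
$p_j+\eps$ with probability at most $e^{-2k\eps^2}$. By Harris's inequality \cite{Harris,EPW}, two
bounded functions of independent real variables, both nondecreasing in each variable, have
nonnegative covariance.

\section{Results}

We prove the main result of Ref.~\cite{RCV} in the following form. Several arms, including the
best ones, may have the same probability of success.

\medskip
\noindent\textbf{Theorem.} \emph{For every Bernoulli bandit and every inferior arm $i$, Info-p
satisfies}
\begin{equation}
\lim_{n\to\infty}\frac{\overline{n_i(n)}}{\ln n}=\frac1{D(p_i,p_1)}\,.
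\label{eq:main}
\end{equation}

\noindent The whole proof is in this Section. The Appendices add two complements: the decision
boundary predicted in Ref.~\cite{RCV}, and the extension to other priors.

\subsection{Info-p}

Suppose that arm $j$ has been played $n_j$ times with $w_j$ wins. Set $s_j=n_j+2$ and
$\hat\pi_j=w_j/n_j$, with $\hat\pi_j=1/2$ if $n_j=0$. Starting from the uniform prior, the
posterior makes the probabilities of success independent variables $\pi_j$ with densities
\[
P_j(x)=(n_j+1)\binom{n_j}{w_j}x^{w_j}(1-x)^{n_j-w_j}\,.
\]
The symbols $\Pr$, $\langle\cdot\rangle$, $\Var$ and $\Cov$ always refer to this posterior. With
$m_j=\langle\pi_j\rangle=(w_j+1)/s_j$, the moments of the Beta distribution give
\begin{equation}
\Var\pi_j=\frac{m_j(1-m_j)}{s_j+1}\,,\qquad
m_j(1-m_j)\ge\frac1{2s_j}\,,\qquad
\langle\pi_j(1-\pi_j)\rangle=s_j\Var\pi_j\ge\frac1{3s_j}\,.
\label{eq:moments}
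\end{equation}
Moreover, $P_j(x)=P_j(\hat\pi_j)e^{-n_jD(\hat\pi_j,x)}$. The peak $P_j(\hat\pi_j)$ is at least $1$
because $P_j$ is a density on $[0,1]$, and at most $n_j+1$ because binomial probabilities are at
most $1$. Hence
\begin{equation}
e^{-n_jD(\hat\pi_j,x)}\le P_j(x)\le s_j\,e^{-n_jD(\hat\pi_j,x)}\,.
\label{eq:density}
\end{equation}

Let $M=\max_j\pi_j$, and let $I_i$ be the expected decrease in the differential entropy of $M$
after one more play of arm $i$. Info-p plays an arm with the largest $I_i$, ties being broken
arbitrarily.

The gain $I_i$ is the mutual information between $M$ and the next outcome of arm $i$. That outcome
is a win with probability $m_i$, or with probability $\mu_i=\langle\pi_i\,|\,M\rangle$ when $M$ is
given. Therefore $I_i=\langle D(\mu_i,m_i)\rangle$, and \eqref{eq:pinsker} yields
\begin{equation}
2\Var\mu_i\le I_i\le\frac{\Var\mu_i}{m_i(1-m_i)}\,.
\label{eq:var}
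\end{equation}

\subsection{An upper bound on information}

Fix a threshold $y\in(0,1)$ and let $u_i=\Pr(\pi_i>y)$. We show that arm $i$ is informative only
if it may lie above $y$, or if all arms may lie below $y$.

Let $Y=\max_{j\ne i}\pi_j$, which is independent of $\pi_i$, and let
$\nu=\langle\pi_i\,|\,M,Y\rangle$. Since $\mu_i=\langle\nu\,|\,M\rangle$ and
$\langle\nu\,|\,Y\rangle=m_i$ is constant, we have
$\Var\mu_i\le\Var\nu=\langle\Var(\nu\,|\,Y)\rangle$. The conditional variance never exceeds
$\Var\pi_i$. Given a value $Y>y$, it is also at most $u_i$: the variable $\nu$ lies in $[0,1]$ and
is constant on the event $\pi_i\le y$, where $M=Y$. With $g=\Pr(Y\le y)$, so that
$g(1-u_i)=\Pr(M\le y)$, we get
\begin{equation}
\Var\mu_i\le g\Var\pi_i+(1-g)u_i\le\Pr(M\le y)\Var\pi_i+u_i\,.
\label{eq:varupper}
\end{equation}
It follows from \eqref{eq:moments} and \eqref{eq:var} that
\begin{equation}
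I_i\le\frac{\Pr(M\le y)}{s_i}+2s_iu_i\,.
\label{eq:upper}
\end{equation}

\subsection{A lower bound on information}

We bound the largest gain by the covariances $c_j=\Cov(\pi_j,M)$. Differentiation gives
$[x(1-x)P_j(x)]'=s_j(m_j-x)P_j(x)$, the Stein identity of the Beta distribution (see, e.g.,
\cite{ERS}). Integrating by parts in $\pi_j$, we obtain
$s_jc_j=\langle M(1-M)\mathbf 1_{\{M=\pi_j\}}\rangle>0$. Restricting this average to the event
that $\pi_j$ alone exceeds $y$, or summing it over $j$, gives respectively
\begin{align}
s_jc_j&\ge\prod_{l\ne j}\Pr(\pi_l\le y)\int_y^1z(1-z)P_j(z)\,dz\,,\label{eq:one}\\
\sum_js_jc_j&=\langle M(1-M)\rangle\,.\label{eq:all}
\end{align}

Let $c=c_l$ be the largest of the $c_j$. Both $M$ and $\sum_j\pi_j-M$, which is the sum of the
$K-1$ smallest variables, are nondecreasing in each $\pi_j$. Harris's inequality thus gives
$\Var M\le\sum_jc_j\le Kc$. By the Cauchy-Schwarz inequality and \eqref{eq:var},
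\begin{equation}
c^2=\Cov(\mu_l,M)^2\le\Var\mu_l\,\Var M\le\tfrac12I_l\,Kc\,,
\qquad\text{whence}\qquad \max_jI_j\ge\frac{2c}K\,.
\label{eq:lower}
\end{equation}

In summary, \eqref{eq:upper} and \eqref{eq:lower} show that, whenever Info-p plays arm $i$,
\begin{equation}
\frac{2c}K\le\frac{\Pr(M\le y)}{s_i}+2s_iu_i\,.
\label{eq:key}
\end{equation}
This is the only property of the strategy that the theorem requires.

\subsection{Optimality of Info-p}

Fix an inferior arm $i$ and a number $0<\eps<(p_1-p_i)/4$. If $p_1<1$, we also take
$\eps\le(1-p_1)/2$. Set
\[
y=p_1-3\eps>p_i+\eps\,,\qquad d=D(p_i+\eps,y)>0\,.
\]
Consider any of the first $n$ rounds at which arm $i$ is played, with all quantities evaluated
just before that play. One of the two terms on the right of \eqref{eq:key} is at least $c/K$. We
bound $n_i$ in each case.

\medskip
\noindent(I) \emph{The best arm is underestimated:} $s_ic\le K\Pr(M\le y)$. We use $c\ge c_1$ and
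\eqref{eq:one}. The positive factor $\prod_{l\ne1}\Pr(\pi_l\le y)$ cancels, which leaves
\begin{equation}
s_i\le KZ_{n_1}\,,\qquad
Z_k=(k+2)\,\frac{\int_0^yL_k(x)\,dx}{\int_y^1z(1-z)L_k(z)\,dz}\,.
\label{eq:Z}
\end{equation}
Here $L_k(x)=x^w(1-x)^{k-w}$, where $w$ counts the wins among the first $k$ outcomes of arm $1$.
Thus $n_i\le KZ$, where $Z=\sum_{k\ge0}Z_k$ depends neither on $n$ nor on the strategy.

The variable $Z$ has a finite mean. Indeed, let $J=[y+\eps,y+2\eps]$. For $x\le y$ and $z\in J$,
the independence of the outcomes gives
\[
\overline{L_k(x)/L_k(z)}
=\Big[p_1\frac xz+(1-p_1)\frac{1-x}{1-z}\Big]^k
=\Big[1-\frac{(z-x)(p_1-z)}{z(1-z)}\Big]^k\le(1-4\eps^2)^k\,.
\]
We have $z(1-z)\ge\eps/2$ on $J$, and $\int_JL_k\cdot\int_JL_k^{-1}\ge\eps^2$ by Cauchy-Schwarz.
Therefore
\[
\overline{Z_k}\le\frac{2(k+2)}{\eps^3}\int_0^y\!dx\int_J\!dz\;\overline{L_k(x)/L_k(z)}
\le\frac{2(k+2)}{\eps^2}\,(1-4\eps^2)^k\,,
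\]
which is summable over $k$.

\medskip
\noindent(II) \emph{The inferior arm is not yet ruled out:} $c\le2Ks_iu_i$. Let $T\ge1$ be the
least integer such that, for all arms $j$ and all $k\ge T$, the mean of the first $k$ outcomes of
arm $j$ is at most $p_j+\eps$. Hoeffding's inequality gives
$\overline T\le1+K\sum_kke^{-2k\eps^2}<\infty$.

Suppose that $n_i\ge T$. Then $\hat\pi_i\le p_i+\eps$, so $u_i\le s_ie^{-n_id}$ by
\eqref{eq:density}. On the other hand, $\sum_js_j\le n+2K$ and
$M(1-M)\ge\pi_i\prod_j(1-\pi_j)$. Hence \eqref{eq:all} and \eqref{eq:moments} give
$(n+2K)\,c\ge\frac1{3s_i}\prod_{j\ne i}(1-m_j)$. Combining these bounds, we find
\begin{equation}
e^{n_id}\le6K\,(n+2K)\,s_i^3\prod_{j\ne i}\frac1{1-m_j}\,.
\label{eq:count}
\end{equation}
If $p_1<1$, each factor of the product is at most $s_i/\eps$. Indeed, $1-m_j\ge1/s_j\ge1/s_i$ when
$n_j<T$. When $n_j\ge T$, arm $j$ has at least $\eps n_j$ losses, so $1-m_j\ge\eps$. If $p_1=1$,
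we simply bound each factor by $n+2$. In both cases,
\[
n_i\,d\le\kappa\ln n+(K+2)\ln(n_i+2)+C\,,
\]
where $C$ depends only on $K$ and $\eps$, with $\kappa=1$ if $p_1<1$ and $\kappa=K$ if $p_1=1$.
It follows that $n_i$ is at most a deterministic number $k_n=(\kappa/d)\ln n+O(\ln\ln n)$.

\medskip
In summary, during the first $n$ rounds arm $i$ is played only when $n_i\le\max(KZ,T,k_n)$.
Therefore
\begin{equation}
n_i(n)\le1+KZ+T+k_n\,.
\label{eq:path}
\end{equation}
Since $Z$ and $T$ have finite means, $\limsup\overline{n_i(n)}/\ln n\le\kappa/d$. As $\eps\to0$,
the ratio $\kappa/d$ tends to $1/D(p_i,p_1)$. This includes the case $p_1=1$, where $d\to\infty$.
We have obtained the upper bound in \eqref{eq:main}. It holds for every bandit, so \eqref{eq:LR}
applies and the theorem is proved.

\subsection{Comparison with other arguments for optimality}

The derivation in Ref.~\cite{RCV} uses the central limit theorem, large deviations and Laplace's
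method to split the entropy into a Gaussian bulk and a tail. It is brief because it leaves two
steps open. The first is to control the increments of the approximation error, since decisions
compare gains of order $1/n$. The second is to control the rare histories in which the best arm
starts badly, which could dominate the mean regret. The first step does not arise here, because
\eqref{eq:var} bounds the gains directly. The second is case (I).

The proof in Ref.~\cite{AIM} concerns a modified strategy, defined by an explicit approximation of
the entropy increments. Following Kaufmann, Korda and Munos \cite{KKM}, it first shows that the
best arm is played at least $\sqrt n$ times with high probability. It then compares the terms of
the approximation in that regime. Inequality \eqref{eq:key} holds from the first round, so we need
no preliminary bound on the plays of the best arm.

The cancellation that leads to \eqref{eq:Z}, and the idea of summing the posterior odds against
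the best arm, are those of Agrawal and Goyal \cite{AG}. They bound the mean of these odds by
estimating binomial sums over several ranges. Above, the Cauchy-Schwarz inequality reduces the
task to the mean of one likelihood ratio, which is computed exactly.

\section{Conclusion}

We have proved that the exact Info-p strategy attains the Lai-Robbins bound on every Bernoulli
bandit. The second strategy of Ref.~\cite{RCV}, Info-id, pursues a different goal and was not
considered.

The proof also shows why the largest probability of success is a good quantity to learn about.
Apart from the weight $M(1-M)$, its covariance with an arm is the probability that the arm is the
best, divided by $n_j+2$. Info-p always gains at least a fixed fraction of the largest such
covariance. A plausible arm that has seldom been played therefore cannot be neglected for long,
while an arm that is almost certainly inferior offers too little information to be chosen.

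\appendix

\section{The decision boundary}

For two arms, Ref.~\cite{RCV} locates the boundary between the decisions at
$\ln n\simeq n_2D(\hat\pi_2,\hat\pi_1)+O(\ln n_2)$. The same bounds make this precise for any $K$.
Assume that $1>p_1>p_j$ for all $j\ne1$. Evaluate all quantities after $n$ rounds and let
$E_i=n_iD(\hat\pi_i,\hat\pi_1)$. We show that, almost surely, there is a finite $C$ such that for
all large $n$ and all $i\ne1$,
\begin{align}
\text{arm $1$ is played next}&\ \Longrightarrow\ E_i\ge\ln n-2\ln s_i-C\,,\label{eq:b1}\\
\text{arm $i$ is played next}&\ \Longrightarrow\ E_i\le\ln n+2\ln s_i+C\,.\label{eq:b2}
\end{align}

Fix a realization in which every sequence of outcomes obeys the law of large numbers and
$n_j=O(\ln n)$ for all $j\ne1$. By \eqref{eq:path}, this holds almost surely. Constants may now
depend on the realization. We have $n_1/n\to1$ and $\hat\pi_1\to p_1$. Let
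$h=\min(p_1,1-p_1)/(2s_i)$ and $y_\pm=\hat\pi_1\pm h$. For large $n$, the interval $[y_-,y_++h]$
lies in a fixed compact subset of $(0,1)$, where $D(a,\cdot)$ is Lipschitz uniformly in $a$. Hence
$n_iD(\hat\pi_i,x)=E_i+O(1)$ on this interval. Also, \eqref{eq:pinsker} and \eqref{eq:density}
give $\Pr(|\pi_1-\hat\pi_1|\ge h)\le s_1e^{-2n_1h^2}=o(1/n)$.

Suppose that arm $1$ is played. Since $\Var\mu_1\le\Var\pi_1$, the relations \eqref{eq:lower},
\eqref{eq:var} and \eqref{eq:moments} give $2c_i/K\le I_1\le1/s_1$. Fix $y_0$ with
$\max_{j\ne1}p_j<y_0<p_1$. For $j\ne1$, the probability $\Pr(\pi_j\le y_0)$ is positive for every
value of $n_j$ and tends to $1$ as $n_j\to\infty$. It is therefore bounded away from zero, and so
is $\prod_{j\ne i}\Pr(\pi_j\le y_+)$ for large $n$. We apply \eqref{eq:one} to arm $i$ at $y=y_+$,
keep only the integral over $[y_+,y_++h]$, and use \eqref{eq:density}. This gives
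$c_i\ge\text{const}\cdot e^{-E_i}/s_i^2$, which proves \eqref{eq:b1}.

Arm $1$ is played infinitely often and $E_i=O(n_i)$, so \eqref{eq:b1} forces every $n_i$ to tend
to infinity. Each posterior then concentrates at the true probability of success. Hence
$\langle M(1-M)\rangle\to p_1(1-p_1)$, and $c\ge\text{const}/n$ by \eqref{eq:all}. If arm $i$ is
played, we apply \eqref{eq:key} at $y=y_-$, which exceeds $\hat\pi_i$ for large $n$. Together with
\eqref{eq:density}, this gives $\text{const}/n\le o(1/n)+O(s_i^2e^{-E_i})$, which proves
\eqref{eq:b2}.

\section{Other priors}

The theorem also holds for independent priors whose densities are bounded above and below by
positive constants. Each posterior density is then within a constant factor of $P_j$, uniformly
over histories. The same is true of the average of any nonnegative function, hence of $m_i$,
$1-m_i$, $u_i$, $\Pr(M\le y)$ and $\Var\pi_i=\min_a\langle(\pi_i-a)^2\rangle$. It is true of $c_j$
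as well, because $2c_j=\langle(\pi_j-\pi_j')(M-M')\rangle$ has a nonnegative integrand. Here
$\pi_j'$ is an independent copy of $\pi_j$, and $M'$ is the maximum with $\pi_j'$ in place of
$\pi_j$.

The bounds \eqref{eq:var}, \eqref{eq:varupper} and \eqref{eq:lower} do not use the Beta form of
the posteriors. The strategy based on the new prior therefore satisfies \eqref{eq:key}, written
with the quantities of the uniform prior, once $2/K$ is replaced by a smaller positive constant.
This changes only the constant factors in \eqref{eq:Z} and \eqref{eq:count}, and \eqref{eq:main}
follows as before.

\end{document}
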